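\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{\bf Polynomial-Time Wasserstein Certificates for Lipschitz Autoencoder GANs, Given a Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoencoder GAN has three goals: generated samples should follow the data distribution, codes should follow the Gaussian prior, and reconstructions should be accurate. The first two errors are high-dimensional Wasserstein distances, and a small training loss does not show that they are small. We prove that the sum of the three errors can be computed in polynomial time, up to a polynomial factor and an additive tolerance. We assume that the generator and the encoder have a known Lipschitz bound $L$, and that a denoiser is available, that is, an approximate sampler of a data point given a copy with Gaussian noise. The factor is polynomial in $L$, the dimensions and the logarithm of the inverse tolerance, and the error of the denoiser enters linearly. The data need not be realizable by the model, and no density, derivative or adversarial optimization is used. The proof constructs an explicit $1$-Lipschitz critic. For data with sub-Gaussian concentration, this critic gives confidence bounds and a goodness-of-fit test with sampling error of order $n^{-1/2}$. It also compares two Lipschitz autoencoders, up to their latent reconstruction errors, with no denoiser. In contrast, the generation error alone cannot be approximated within any polynomial factor from polynomially many black-box evaluations, even for Gaussian data and almost perfect reconstruction.
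\end{abstract}

\section{Introduction}

A latent variable generative model represents the distribution $P_X$ of a random vector $X\in\R^D$ by the distribution $P_{G(Z)}$ of $G(Z)$. Here $Z$ has the standard Gaussian distribution $\gamma_p$ on $\R^p$, and $G:\R^p\to\R^D$ is the generator. The Wasserstein GAN (WGAN) of \citet{arjovsky} measures the fit by
\[
W_1(P_X,P_{G(Z)})=\sup_{\Lip(f)\le1}\big[\E f(X)-\E f(G(Z))\big].
\]
Every $1$-Lipschitz critic $f$ gives a lower bound on this distance. To stop training with confidence one needs an upper bound, and the failure of a trained critic does not supply one.

An autoencoder GAN adds an encoder $Q:\R^D\to\R^p$. The inferential WGAN (iWGAN) of \citet{iwgan} sets three goals for the pair $(G,Q)$, whose errors add up to
\begin{equation}\label{eq:total}
\mathcal E(G,Q)=W_1(P_X,P_{G(Z)})+W_1(P_{Q(X)},\gamma_p)+\E\|X-G(Q(X))\|.
\end{equation}
That paper asks what principle justifies combining an autoencoder with a GAN. It proposes a duality gap as a stopping rule, and it lists a formal test of $P_X=P_{G(Z)}$ as an open direction. Its stopping rule controls $W_1$ when the critic class contains an optimal Kantorovich potential and the maximization over that class is solved. We ask whether the encoder makes it possible to measure the error without either condition.

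\subsection{Related work}

\noindent{\bf Autoencoder GANs.}
The Wasserstein autoencoder \citep{wae} minimizes a reconstruction error plus a latent divergence. VEEGAN \citep{veegan} reconstructs the latent variable instead. \citet{lwgan} extend the iWGAN so that it learns the latent dimension. \citet{grnarova} introduced the duality gap as a monitor of GAN training.

\noindent{\bf The power of critics.}
Critics of bounded capacity can miss mode collapse \citep{arora17}, also in encoder-decoder architectures \citep{arz}. If local pseudorandom generators exist, all polynomial-size Lipschitz ReLU critics can miss it \citep{cllm}. The closest positive result is due to \citet{bmr}, who design critic classes whose distance controls a power of $W_1$. For neural generators their critics are log-densities or approximations of them. They use smooth activations and invertible or injective layers, and their theorems treat data generated by the same family. We take from them the idea of fitting the critic to the generator class.

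\noindent{\bf Stein tests.}
Stein discrepancies \citep{gm,csg,llj} use the score function of the model. Versions exist for conditional models \citep{jks} and, with estimated scores, for latent variable and implicit models \citep{kanagawa,xr}. Our model may have no density at all. We borrow the kernel witness function from this literature, and the use of a small Ornstein--Uhlenbeck step from Stein's method \citep{stein,barbour}. Approximating $W_1$ by a sum over scales is also a familiar device \citep{it}.

\noindent{\bf Testing with conditional samples.}
On discrete domains, conditional samples can greatly reduce the cost of identity testing \citep{crs}. \citet{bcsv} test high-dimensional distributions by comparing coordinate conditionals with those of a known distribution that satisfies approximate tensorization of entropy. A denoiser is a continuous analogue of their oracle. Here, however, the two sides cannot be compared directly: the data can be conditioned on a noisy copy of $X$, while the model can readily be conditioned only on a noisy copy of $Z$.

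\subsection{Our Contributions}

We assume that $G$ and $Q$ are $L$-Lipschitz with $L$ known, and we use them as black boxes. Given a denoiser for $P_X$, we write down a $1$-Lipschitz critic that can be evaluated by simulation in polynomial time. Its value is within a polynomial factor of $W_1(P_X,P_{G(Z)})$, up to three additive terms: the latent reconstruction error, the error of the denoiser, and a tolerance of our choice. The first of these is easy to estimate and is controlled by $\mathcal E$. Hence, with an accurate denoiser, $\mathcal E(G,Q)$ can be approximated within a polynomial factor for \emph{every} Lipschitz pair and \emph{every} data distribution with a finite mean.

The comparison is linear, so no power of the distance is lost. It covers ReLU networks of any architecture. To our knowledge, no earlier result bounds the Wasserstein error of such models from above in time polynomial in the dimension. A denoiser is available when the target is a known Gaussian mixture, and approximately when the target is described by a diffusion model. To compare two Lipschitz autoencoders with small latent reconstruction errors, none is needed.

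We also show that the first term of (\ref{eq:total}) has no such black-box approximation, even if the third term is added to it. This gives one answer to the question of \citet{iwgan}: the three goals can be checked together in a setting where the goal of the WGAN cannot be checked alone.

Section 2 constructs the critic and states the main theorem. Section 3 gives the finite-sample bound, the test and the algorithm. Section 4 contains the lower bounds, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{An Explicit Critic}

Throughout, $\E\|X\|<\infty$, the maps $G$ and $Q$ are $L$-Lipschitz for the Euclidean norms, $L\ge1$, and $d=\max\{p,D\}$. The letters $\xi,\chi,\zeta$ denote independent standard Gaussian vectors, and $C$ denotes an absolute constant. We write $\Pi_a$ for the projection onto the centered ball of radius $a$. The latent reconstruction error is
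\[
\epsilon=\epsilon(G,Q)=\E\|Q(G(Z))-Z\|.
\]
It does not involve the data and can be estimated by simulation.

A \emph{denoiser} is a family of Markov kernels $\mathcal D_r(w)$ on $\R^D$, indexed by a noise level $r$, from which we can sample. Its error at level $r$ is
\[
\eta(r)=\E\,W_1\big(\mathcal D_r(W),\,P_{X|W}\big),\qquad W=X+r\xi,
\]
where $P_{X|W}$ is the conditional distribution of $X$ given $W$. No continuity in $w$ is required.

\subsection{Construction}

Fix a tolerance $\delta\in(0,1/2]$ and put
\[
\theta=\delta/5,\qquad R=\sqrt d+2\sqrt{\log(1/\theta)},\qquad m=\lceil36L^4R^6\rceil,\qquad M=\lceil\delta^{-2}\rceil .
\]
Let $\tau_j=2^j\theta^2$, and let $J$ be the least integer with $\tau_J\ge\log(1/\theta)$. For $0\le j<J$, define a latent bandwidth, a noise level and a step time by
\[
\rho_j=\sqrt{\tau_j},\qquad r_j=\frac{\rho_j}{2LR},\qquad t_j=\frac{\tau_j}{m}.
\]
Set $\eta=\max_{j<J}\eta(r_j)$ and $\bar Q=\Pi_R\circ Q$. We describe one scale and omit its index $j$.

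\medskip\noindent{\bf The move.} Given $x$ and $\chi$, encode $x$, take a small step in the latent space, and decode the displacement:
\begin{equation}\label{eq:move}
z=\bar Q(x),\qquad z'=e^{-t}z+\sqrt{1-e^{-2t}}\,\Pi_R\chi,\qquad x'=x+G(z')-G(z).
\end{equation}
Write $v=(x'-x)/r$.

\medskip\noindent{\bf The features.} Let $\mathcal H=L^2(\gamma_p)$. For $u\in\R^p$, let $\Phi(u)\in\mathcal H$ be the function $\zeta\mapsto\exp(\langle\zeta,u\rangle-\|u\|^2/2)$. Inner products are explicit:
\begin{equation}\label{eq:kernel}
\langle\Phi(u),\Phi(u')\rangle=e^{\langle u,u'\rangle}.
\end{equation}
Define
\begin{align*}
\phi(z,w)&=\Phi\Big(\Pi_1\frac{z-\bar Q(w)}{\rho}\Big),\\
F(x,w,\chi)&=\phi(z,w)-\exp\Big(\Big\langle\Pi_R\frac{w-x}{r},v\Big\rangle-\frac{\|v\|^2}2\Big)\phi(z',w),
\end{align*}
where in the second line $z,z',v$ are computed from $(x,\chi)$ by (\ref{eq:move}).

\medskip\noindent{\bf The witness.} Given $w$, draw $\tilde X_1,\dots,\tilde X_M$ from $\mathcal D_r(w)$ and $\chi_1,\dots,\chi_M$ from $\gamma_p$, all independently. With the convention $0/0=0$, put
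\begin{equation}\label{eq:witness}
\hat\mu(w)=\frac1M\sum_{i=1}^MF(\tilde X_i,w,\chi_i),\qquad \hat\psi(w)=\frac{\hat\mu(w)}{\|\hat\mu(w)\|},\qquad\psi_j(w)=\E\,\hat\psi(w).
\end{equation}

\medskip\noindent{\bf The critic.} For any Borel map $\psi$ from $\R^D$ to the unit ball of $\mathcal H$, let
\[
U_\psi(x,z)=\E_\xi\big\langle\psi(x+r\xi),\phi(z,x+r\xi)\big\rangle,\qquad
f_{j,\psi}(x)=U_\psi(x,\bar Q(x))-\E_\chi U_\psi(x',z').
\]
We combine the scales with a reconstruction term:
\begin{equation}\label{eq:critic}
f(x)=\frac1{J+1}\bigg[\frac{\|x-G(\bar Q(x))\|}{2L^2}+\sum_{j<J}\frac{r_j}{10L^2}\,f_{j,\psi_j}(x)\bigg].
\end{equation}
The approximation factor will be
\[
K=180(J+1)mL^4R^2\ \le\ CL^8\big(d+\log(1/\delta)\big)^4\log(1/\delta).
\]
Operations are counted in real arithmetic, with elementary functions and Gaussian draws at unit cost.

\begin{theorem}\label{thm:main}
Let $P_X$ have a finite mean, let $G$ and $Q$ be $L$-Lipschitz, and let $\mathcal D$ be any denoiser. Put $\Gamma=\E f(X)-\E f(G(Z))$.

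\noindent(a). The critic $f$ is $1$-Lipschitz, and
\[
\Gamma\ \le\ W_1(P_X,P_{G(Z)})\ \le\ K\,(\Gamma+\epsilon+3R\eta+\delta).
\]
(b). The number $V=\max\{\Gamma,0\}+\epsilon$ satisfies
\[
\frac{V}{2L^2}\ \le\ \mathcal E(G,Q)\ \le\ 5L^2K\,(V+3R\eta+\delta).
\]
(c). For each $x$, an unbiased estimate $\hat f(x)$ of $f(x)$ can be computed with $O(\delta^{-2}\log(1/\delta))$ calls to $G$, $Q$ and $\mathcal D$, and $O(d\,\delta^{-4}\log(1/\delta))$ further operations. It lies in an interval of length $1/5$ determined by $x$.
\end{theorem}

Part (a) compares one explicit function with the supremum over all $1$-Lipschitz functions. Part (b) does not assume that the pair is well trained or invertible. The lower bounds in both parts hold however poor the denoiser is. Since $K$ is polylogarithmic in $1/\delta$, the term $K\delta$ can be brought below any target $\Delta$ at a cost polynomial in $L$, $d$ and $1/\Delta$.

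\subsection{A Markov Chain Explanation}

The Gaussian is the only stationary distribution of the Ornstein--Uhlenbeck process. So it is natural to check whether the distribution of $Q(X)$ is changed by a small step $z\mapsto z'$. This requires a bound on $\E[g(z)-g(z')]$ for all smooth $g$ at once, and the space of such functions has exponentially large dimension.

We split this expectation according to the value $w$ of $W=X+r\xi$. Given $w$, the code $z$ lies in a small ball around $\bar Q(w)$. On that ball, a function $g$ obtained by Gaussian smoothing at bandwidth $\rho$ is exactly a linear functional of $\phi(z,w)$, with controlled norm. The functional may depend on $w$ in a very complicated way, but the best functional at a given $w$ is a normalized conditional mean, which the denoiser estimates.

The pieces must also vanish one by one when the model is right. The exponential weight in $F$ ensures this. Up to truncation, it is the likelihood ratio between observing $w$ from $x'$ and observing it from $x$. The roughness of $G$ and $Q$ causes no error, because they are only evaluated and never expanded.

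\subsection{Extension to Two Autoencoders}

The Gaussian has an exact denoiser. If the target is itself an autoencoder, we can therefore work in its latent space.

\begin{theorem}\label{thm:two}
Let $(G,Q)$ and $(G^*,Q^*)$ be $L$-Lipschitz pairs with data space $\R^D$, latent dimensions $p$ and $q$, and latent reconstruction errors at most $\epsilon$. Let $Y\sim\gamma_q$ and $\delta,\alpha\in(0,1/2]$. There is a randomized algorithm that makes $O(L^2\delta^{-4}\log(1/\delta)\log(1/\alpha))$ calls to the four maps and returns $\hat V\ge0$ such that, with probability at least $1-\alpha$,
\[
\hat V-\epsilon-\delta\ \le\ W_1(P_{G(Z)},P_{G^*(Y)})\ \le\ K^*(\hat V+\epsilon+\delta),
\]
where $K^*=CL^{20}(p+q+\log(1/\delta))^4\log(1/\delta)$. Its running time is polynomial in $L,p,q,D,1/\delta$ and $\log(1/\alpha)$.
\end{theorem}

Neither the factor nor the number of calls depends on the ambient dimension $D$.

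\section{Generalization Error Bound and the Algorithm}

Suppose now that we observe an i.i.d.\ sample $X_1,\dots,X_n$ from $P_X$. We say that $P_X$ is \emph{$B$-concentrated} if $\E e^{s(h(X)-\E h(X))}\le e^{s^2B^2/2}$ for all real $s$ and all $1$-Lipschitz $h$. This holds if $\|X\|\le B$, which is the setting of \citet{iwgan}. It also holds with $B=L$ if $P_X=P_{G(Z)}$.

\begin{algorithm}[h]
\caption{Estimating $\Gamma$ for a triple $(G,Q,\mathcal D)$}\label{alg}
\begin{algorithmic}[1]
\State Draw $Z_1,\dots,Z_n$ independently from $\gamma_p$.
\For{each point $x$ in the list $X_1,\dots,X_n,G(Z_1),\dots,G(Z_n)$}
\For{$j=0,\dots,J-1$}
\State Draw $\chi,\xi$. Compute $z,z',x'$ by (\ref{eq:move}). Set $w=x+r_j\xi$ and $w'=x'+r_j\xi$.
\State Draw $\hat\psi(w)$ and $\hat\psi(w')$ as in (\ref{eq:witness}).
\State Compute $\hat f_j=\langle\hat\psi(w),\phi(z,w)\rangle-\langle\hat\psi(w'),\phi(z',w')\rangle$ using (\ref{eq:kernel}).
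\EndFor
\State Obtain $\hat f(x)$ from (\ref{eq:critic}), with $\hat f_j$ in place of $f_{j,\psi_j}(x)$.
\EndFor
\State Return $\hat\Gamma(G,Q,\mathcal D)=n^{-1}\sum_i[\hat f(X_i)-\hat f(G(Z_i))]$.
\end{algorithmic}
\end{algorithm}

We need not know in advance which denoiser is accurate. Let $\mathcal G$ be a finite family of $L$-Lipschitz pairs and $\mathfrak D$ a finite family of denoisers, both chosen independently of the sample. Let $\eta^*$ be the smallest value of $\eta$ in $\mathfrak D$, and put $\hat\Gamma(G,Q)=\max_{\mathcal D\in\mathfrak D}\hat\Gamma(G,Q,\mathcal D)$. Computing this maximum takes one run of Algorithm \ref{alg} for each denoiser.

\begin{theorem}\label{thm:gen}
Let $P_X$ be $B$-concentrated, let $\alpha\in(0,1)$, and put
\[
e_n=\sqrt{\frac{2(B^2+2L^2)\log(2|\mathcal G||\mathfrak D|/\alpha)}{n}}.
\]
With probability at least $1-\alpha$, every $(G,Q)\in\mathcal G$ satisfies
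\[
\hat\Gamma(G,Q)-e_n\ \le\ W_1(P_X,P_{G(Z)})\ \le\ K\big(\hat\Gamma(G,Q)+e_n+\epsilon(G,Q)+3R\eta^*+\delta\big).
\]
In particular, fix a pair, take $B\ge L$, and reject $P_X=P_{G(Z)}$ when $\hat\Gamma(G,Q)>e_n$. This test has level at most $\alpha$ for any family of denoisers. It has power at least $1-\alpha$ against every $B$-concentrated $P_X$ with
\[
W_1(P_X,P_{G(Z)})>K(2e_n+\epsilon+3R\eta^*+\delta).
\]
\end{theorem}

Theorem 3 of \citet{iwgan} involves the Rademacher complexity of a critic class that must contain an optimal potential. For the class of all normalized $1$-Lipschitz functions, this is of order $n^{-1/D}$ for full-dimensional data with $D\ge3$. The sampling term above is of order $n^{-1/2}$. If $\mathcal G$ is the list of checkpoints of a training run, the sample is held out, and a bound on $\eta^*$ is given, the upper bound is a valid stopping rule.

Denoisers are usually trained by least squares. The next statement converts the excess risk of that regression into a bound on $\eta$. It is a variant of known guarantees for diffusion samplers \citep{benton,rp}, and we prove it only for completeness.

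\begin{proposition}\label{prop:den}
Suppose that $\E\|X\|^2<\infty$, and that maps $\hat x_\sigma:\R^D\to\R^D$ satisfy
\[
\E\big\|\hat x_\sigma(X+\sigma\xi)-\E[X\mid X+\sigma\xi]\big\|^2\le\lambda^2\sigma^2\qquad(0<\sigma\le1).
\]
Then there is a denoiser that uses $O(\delta^{-4})$ evaluations of these maps per sample and has $\eta\le CR\big(\lambda\sqrt{\log(1/\delta)}+\delta\sqrt D\big)$.
\end{proposition}

\section{Lower Bounds}

Theorem \ref{thm:main} uses a denoiser, a latent term and a Lipschitz bound. We show that none of them can simply be dropped. A procedure \emph{distinguishes} two cases if it is correct with probability at least $2/3$ on every instance of either case. It may be randomized and adaptive, and its computation is not restricted.

\begin{theorem}\label{thm:lower}
Fix $a\ge5$. For all sufficiently large integers $D$, with $k=\lfloor D^{1/3}\rfloor$, the following hold. Here $W_1$ stands for $W_1(P_X,P_{G(Z)})$.

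\noindent(a). Let $G$ and $Q$ be the identity on $\R^D$. Distinguishing $W_1=0$ from $W_1\ge\sqrt D/2$ using only samples from $P_X$ requires at least $e^{D/70}$ samples.

\noindent(b). Let $P_X=\gamma_D$. There is a family of pairs with $p\le D^4$, $L\le D^4$ and $\E\|X-G(Q(X))\|\le e^{-D/3}$ on which distinguishing $W_1\le2^{-k/2}$ from $W_1\ge\sqrt D/2$ requires at least $2^{k/3}$ evaluations of $G$.

\noindent(c). Let $L=D^a$, and let $X$ be a $\gamma_D$ vector padded with zeros. There is a family of $L$-Lipschitz pairs with $\epsilon=0$ and all dimensions at most $D^4$ on which distinguishing $W_1\le D^2/L$ from $W_1\ge\sqrt D/2$ requires at least $2^{k/3}$ evaluations of $G$.
\end{theorem}

Part (a) is the usual birthday argument; compare \citet{arora17}. In (b) and (c) the data distribution is known and has an exact denoiser. Part (b) is a black-box counterpart of the construction of \citet{cllm}. It also applies to the unpenalized iWGAN loss $\E\|X-G(Q(X))\|+W_1(P_{G(Q(X))},P_{G(Z)})$, which differs from $W_1$ by at most twice the reconstruction error. Part (c) shows that $K$ cannot be replaced by $d^{O(1)}L^{1-c}$, times logarithmic factors, for any $c>0$.

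\section{Conclusion}

For a Lipschitz autoencoder GAN and data with an accurate denoiser, the total error (\ref{eq:total}) can be measured in polynomial time up to a polynomial factor. The measurement uses an explicit critic, and it yields a stopping rule and a goodness-of-fit test.

Several limitations remain. First, the factor $K$ is large and depends on global Lipschitz bounds. The result separates polynomial from superpolynomial cost, and we do not claim that it gives useful numbers for current image models. The best powers of $L$ and $d$ are open. Second, the upper bounds depend on $\eta$, which the procedure does not verify. Third, if $Q$ does not approximately invert $G$, for example because the latent dimension is too large, then $\mathcal E$ is not small and we obtain no useful upper bound on the generation error alone. Finally, we have studied how to check a trained pair. How to find a good pair efficiently is a separate question.

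\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:main}}

We begin with elementary bounds. We have $\theta\le1/10$ and $R\ge4$. For $j<J$ we have $\tau_j\le R^2/4$, so $\rho_j\le R/2$, $r_j\le1/4$ and $t_j\le1$. For a standard Gaussian vector $\xi$ of dimension at most $d$, concentration gives $\mathbb P(\|\xi\|>R+s)\le\theta^2e^{-s^2/2}$ for $s\ge0$. Hence
\begin{equation}\label{eq:tail}
\mathbb P(\|\xi\|>R)\le\theta^2,\qquad\E\|\xi-\Pi_R\xi\|\le\theta,\qquad\E\|\bar Q(G(Z))-Z\|\le\epsilon+\theta .
\end{equation}

Fix a scale and omit its index. The move (\ref{eq:move}) satisfies $\|z'-z\|\le(t+\sqrt{2t})R\le3R\sqrt t$. By the choice of $m$,
\begin{equation}\label{eq:local}
\|z'-z\|\le\frac r{LR},\qquad\|x'-x\|\le\frac rR,\qquad\|v\|\le\frac1R .
\end{equation}
As functions of $x$ with $\chi$ fixed, $z$ and $z'$ are $L$-Lipschitz, $x'-x$ is $2L^2$-Lipschitz, and $x'$ is $3L^2$-Lipschitz.

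By (\ref{eq:kernel}), $\|\Phi(u)\|^2=e^{\|u\|^2}$, and the derivative of $\Phi$ in a unit direction $s$ has squared norm $(1+\langle s,u\rangle^2)e^{\|u\|^2}$. On the unit ball, $\Phi$ is therefore bounded by $2$ and is $3$-Lipschitz. So $\|\phi\|\le2$, and $\phi$ is Lipschitz in $z$ with constant $3/\rho\le1/r$. The exponent in $F$ is at most $1$, so $\|F\|\le8$.

With $W=X+r\xi$, define
\[
\mu(w)=\E[F(X,w,\chi)\mid W=w],\qquad A_j=\E\|\mu(W)\|.
\]

\begin{lemma}\label{lem:basic}
Let $\psi$ be a Borel map into the unit ball of $\mathcal H$. Then
\begin{gather}
\Lip(f_{j,\psi})\le10L^2/r,\label{eq:lip}\\
|\E f_{j,\psi}(G(Z))|\le10L(\epsilon+\theta)/r,\label{eq:model}\\
|\E f_{j,\psi}(X)-\E\langle\psi(W),\mu(W)\rangle|\le10\theta.\label{eq:data}
\end{gather}
\end{lemma}

\begin{proof}
For fixed $z$, the function $U_\psi(\cdot,z)$ is the convolution of a function bounded by $2$ with the $N(0,r^2I)$ density. It is therefore $2/r$-Lipschitz, and
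\begin{equation}\label{eq:U}
|U_\psi(x,z)-U_\psi(\tilde x,\tilde z)|\le\big(2\|x-\tilde x\|+\|z-\tilde z\|\big)/r .
\end{equation}
Thus $\Lip(f_{j,\psi})\le[(2+L)+(6L^2+L)]/r$, which gives (\ref{eq:lip}).

For (\ref{eq:model}), let $Z'=e^{-t}Z+\sqrt{1-e^{-2t}}\chi$. This vector has distribution $\gamma_p$, so
\[
\E U_\psi(G(Z),Z)=\E U_\psi(G(Z'),Z').
\]
Apply the move to $x=G(Z)$ with the same $\chi$. By (\ref{eq:tail}), $\E\|z-Z\|\le\epsilon+\theta$ and $\E\|z'-Z'\|\le\epsilon+2\theta$. Also $\|x'-G(Z')\|\le L\|z-Z\|+L\|z'-Z'\|$. Now (\ref{eq:U}) gives
\[
|\E f_{j,\psi}(G(Z))|\le(2L+1)(2\epsilon+3\theta)/r\le10L(\epsilon+\theta)/r.
\]

For (\ref{eq:data}), the density of $N(x',r^2I)$ relative to $N(x,r^2I)$, evaluated at $x+r\xi$, is $\Lambda=\exp(\langle\xi,v\rangle-\|v\|^2/2)$. Applying the move to $x=X$, we get
\[
\E f_{j,\psi}(X)=\E\big\langle\psi(W),\,\phi(z,W)-\Lambda\,\phi(z',W)\big\rangle .
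\]
Let $\bar\Lambda$ be the weight in $F(X,W,\chi)$. It equals $\Lambda$ when $\|\xi\|\le R$, and it is at most $e$. Since $v$ is independent of $\xi$, we have $\E\Lambda^2=\E e^{\|v\|^2}\le e$. By Cauchy--Schwarz and (\ref{eq:tail}), $\E|\Lambda-\bar\Lambda|\le\sqrt e\,\theta+e\theta^2\le5\theta$. Replacing $\Lambda$ by $\bar\Lambda$ thus costs at most $10\theta$. Conditioning on $W$ gives (\ref{eq:data}).
\end{proof}

Write $P_sg(z)=\E g(e^{-s}z+\sqrt{1-e^{-2s}}\zeta)$ for the Ornstein--Uhlenbeck semigroup on $\R^p$. The next lemma shows that the single number $A_j$ controls all smoothed latent test functions.

\begin{lemma}\label{lem:smooth}
Let $\kappa:\R^p\to\R$ be Lipschitz and $g(z)=\E\kappa(z+\rho\zeta)$. Suppose that $b>0$ and that $\E\kappa(z_0+\rho\zeta)^2\le b^2$ whenever $\|z_0\|\le R$. Then
\[
\E(g-P_tg)(\bar Q(X))\le b(A_j+11\theta)+\theta\Lip(g).
\]
\end{lemma}

\begin{proof}
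A Gaussian change of variables gives, for all $z_0$ and $u$,
\begin{equation}\label{eq:CM}
g(z_0+\rho u)=\langle\kappa(z_0+\rho\,\cdot),\Phi(u)\rangle .
\end{equation}
Take $\psi(w)=\kappa(\bar Q(w)+\rho\,\cdot)/b$, a continuous map into the unit ball of $\mathcal H$. By (\ref{eq:CM}),
\[
b\langle\psi(w),\phi(y,w)\rangle=g(y)\qquad\text{whenever }\|y-\bar Q(w)\|\le\rho.
\]
Fix $x$ and $\chi$, and suppose that $\|\xi\|\le R$. Then $\|z-\bar Q(x+r\xi)\|\le LrR\le\rho$. By (\ref{eq:local}), also
\[
\|z'-\bar Q(x'+r\xi)\|\le\frac r{LR}+\frac{Lr}R+LrR\le2LRr=\rho .
\]
Moreover $|g(z)|$ and $|g(z')|$ are at most $2b$, by (\ref{eq:CM}) with $z_0=z$. The event $\|\xi\|>R$ has probability at most $\theta^2$, so
\[
|bU_\psi(x,z)-g(z)|\le4b\theta^2,\qquad|bU_\psi(x',z')-g(z')|\le4b\theta^2 .
\]
By (\ref{eq:tail}), $|\E_\chi g(z')-P_tg(z)|\le\theta\Lip(g)$. Since $8\theta^2\le\theta$, we obtain
\[
(g-P_tg)(\bar Q(x))\le bf_{j,\psi}(x)+b\theta+\theta\Lip(g).
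\]
Finally, (\ref{eq:data}) gives $\E f_{j,\psi}(X)\le A_j+10\theta$.
\end{proof}

We now combine the scales. Put
\[
S=\frac1{J+1}\bigg[\frac{\E\|X-G(\bar Q(X))\|}{2L^2}+\sum_{j<J}\frac{r_jA_j}{10L^2}\bigg].
\]

\begin{lemma}\label{lem:sum}
$W_1(P_X,P_{G(Z)})\le K(S+\theta)$.
\end{lemma}

\begin{proof}
Let $h:\R^p\to\R$ be $1$-Lipschitz with $\E h(Z)=0$. Write $T_j=P_{\tau_j}$ and $h_j=(I-T_j)h$. Since $T_{j+1}=T_j^2$ and $\tau_j=mt_j$,
\[
(I-T_{j+1})^2-(I-T_j)^2=(I-T_j)^2\,T_j(2I+T_j),\qquad I-T_j=(I-P_{t_j})\sum_{i=0}^{m-1}P_{it_j}.
\]
Summing over $j<J$ gives the exact identity
\begin{equation}\label{eq:LP}
h=(I-T_0)h_0+(2T_J-T_J^2)h+\sum_{j<J}(I-P_{t_j})g_j,\qquad g_j=\sum_{i=0}^{m-1}P_{it_j}(2T_j+T_j^2)h_j .
\end{equation}
Each $g_j$ is a sum of $3m$ terms $P_sh_j$ with $s\ge\tau_j$. In particular $\Lip(g_j)\le6m$.

Since $1-e^{-\tau}\le\sqrt\tau$ and $1-e^{-2\tau}\le2\tau$, we have $|h_j(z)|\le\rho_j(\|z\|+\sqrt{2p})$ for all $z$. Hence
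\begin{equation}\label{eq:amp}
\big(P_s(h_j^2)(z)\big)^{1/2}\le\rho_j\big(\sqrt{R^2+p}+\sqrt{2p}\big)\le3R\rho_j\qquad(s\ge0,\ \|z\|\le R).
\end{equation}
For $s\ge\tau_j$ we have $e^{2s}-1\ge\rho_j^2$. Therefore $P_sh_j(z)=\E\kappa_s(z+\rho_j\zeta)$, where
\[
\kappa_s(y)=\E h_j\Big(e^{-s}\big(y+\sqrt{e^{2s}-1-\rho_j^2}\;\chi\big)\Big)
\]
is Lipschitz. By Jensen's inequality, $\E\kappa_s(z_0+\rho_j\zeta)^2\le P_s(h_j^2)(z_0)$. By (\ref{eq:amp}) and the triangle inequality in $\mathcal H$, Lemma \ref{lem:smooth} applies to $g_j$ with $b=9mR\rho_j$.

It remains to bound the first two terms of (\ref{eq:LP}) for $\|z\|\le R$. As $\rho_0=\theta$, (\ref{eq:amp}) gives $|(I-T_0)h_0(z)|\le6R\theta$. For $s\ge\tau_J$, the function $P_sh$ is $\theta$-Lipschitz and has Gaussian mean zero, so $|P_sh(z)|\le\theta\,\E\|z-Z\|\le2R\theta$. Thus the second term is also at most $6R\theta$ in absolute value.

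Evaluate (\ref{eq:LP}) at $\bar Q(X)$, take expectations, and use $\rho_j\le R/2$:
\begin{align*}
\E h(\bar Q(X))&\le12R\theta+\sum_{j<J}\big[9mR\rho_j(A_j+11\theta)+6m\theta\big]\\
&\le9mR\sum_{j<J}\rho_jA_j+60(J+1)mR^2\theta .
\end{align*}
By Kantorovich--Rubinstein duality, the right side bounds $W_1(P_{\bar Q(X)},\gamma_p)$. Also
\[
W_1(P_X,P_{G(Z)})\le\E\|X-G(\bar Q(X))\|+L\,W_1(P_{\bar Q(X)},\gamma_p).
\]
The lemma follows because $9mRL\rho_j=180mL^4R^2\cdot r_j/(10L^2)$.
\end{proof}

\begin{lemma}\label{lem:den}
For each $j<J$,
\[
\frac{r_j}{10L^2}\,\E f_{j,\psi_j}(X)\ge\frac{r_jA_j}{10L^2}-\frac{2\delta}5-3R\eta-\theta .
\]
\end{lemma}

\begin{proof}
Fix $w$ and $\chi$. By (\ref{eq:local}), the exponent in $F$ is Lipschitz in $x$ with constant at most
\[
\frac1{rR}+\frac{2L^2R}r+\frac{2L^2}{rR}\le\frac{2.2\,L^2R}r .
\]
So $F$ is Lipschitz in $x$ with constant at most $(1+e)L/r+4.4\,eL^2R/r\le15L^2R/r$. It follows that the mean of $\hat\mu(w)$ is within $(15L^2R/r)\,W_1(\mathcal D_r(w),P_{X|W=w})$ of $\mu(w)$. The expected distance from $\hat\mu(w)$ to its mean is at most $8/\sqrt M\le8\delta$. Hence
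\[
\E\|\hat\mu(W)-\mu(W)\|\le8\delta+15L^2R\eta/r .
\]
Pointwise, $\langle\hat\psi,\mu\rangle\ge\|\hat\mu\|-\|\hat\mu-\mu\|\ge\|\mu\|-2\|\hat\mu-\mu\|$. Taking expectations and using (\ref{eq:data}),
\[
\E f_{j,\psi_j}(X)\ge A_j-16\delta-30L^2R\eta/r-10\theta.
\]
Multiply by $r/(10L^2)$ and use $r\le1/4$.
\end{proof}

\noindent{\it Proof of the theorem.}
(a). Each of the $J+1$ terms in the bracket of (\ref{eq:critic}) is $1$-Lipschitz, by (\ref{eq:lip}) and $1+L^2\le2L^2$. So $f$ is $1$-Lipschitz, which gives the lower bound. Each term has mean at most $\epsilon+\theta$ under $P_{G(Z)}$, by (\ref{eq:tail}) and (\ref{eq:model}). With Lemma \ref{lem:den}, this gives
\[
\Gamma\ge S-\epsilon-3R\eta-2\delta/5-2\theta.
\]
Since $2\delta/5+3\theta=\delta$, Lemma \ref{lem:sum} gives the upper bound.

(b). Call the three terms of (\ref{eq:total}) $\mathcal E_1,\mathcal E_2,\mathcal E_3$. The function $z\mapsto\|Q(G(z))-z\|$ is $2L^2$-Lipschitz and has mean at most $L\mathcal E_3$ at $Q(X)$. Thus $\epsilon\le2L^2\mathcal E_2+L\mathcal E_3$, and $V\le\mathcal E_1+\epsilon\le2L^2\mathcal E$. In the same way, the function $x\mapsto\|G(Q(x))-x\|$ gives $\mathcal E_3\le2L^2\mathcal E_1+L\epsilon$. The triangle inequality gives $\mathcal E_2\le L\mathcal E_1+\epsilon$. Hence $\mathcal E\le4L^2\mathcal E_1+2L\epsilon$, and the upper bound follows from (a).

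(c). The variable $\hat f_j$ in Algorithm \ref{alg} has mean $f_{j,\psi_j}(x)$ and absolute value at most $4$. Its coefficient $r_j/(10L^2)$ is at most $1/40$, so the random part of $\hat f(x)$ lies in $[-1/10,1/10]$. Each $\hat\mu$ takes $O(M)$ calls and is a linear combination of $2M$ vectors $\Phi(u)$. By (\ref{eq:kernel}), its norm and its inner product with $\phi$ take $O(M^2d)$ operations. There are $J=O(\log(1/\delta))$ scales. \qed

\subsection*{B. Proof of Theorem \ref{thm:two}}

Write $\omega=W_1(P_{G(Z)},P_{G^*(Y)})$. The maps $\tilde G=Q^*\circ G$ and $\tilde Q=Q\circ G^*$ are $L^2$-Lipschitz. Put
\[
\tilde\omega=W_1(\gamma_q,P_{\tilde G(Z)}),\qquad\beta=\E\|G^*(Q^*(G(Z)))-G(Z)\| .
\]
The function $x\mapsto\|G^*(Q^*(x))-x\|$ is $2L^2$-Lipschitz and has mean at most $L\epsilon$ at $G^*(Y)$. This and the triangle inequality give
\[
\beta\le2L^2\omega+L\epsilon,\qquad\tilde\omega\le L\omega+\epsilon,\qquad\omega\le\beta+L\tilde\omega,\qquad\epsilon(\tilde G,\tilde Q)\le L\beta+\epsilon .
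\]
Apply Theorem \ref{thm:main} to the pair $(\tilde G,\tilde Q)$, the data $Y$, and the exact denoiser
\[
\mathcal D_r(w)=N\Big(\frac w{1+r^2},\frac{r^2}{1+r^2}I\Big).
\]
Let $\tilde\Gamma$ and $\tilde K$ be the resulting gap and factor, and put $V_0=\max\{\beta/(2L^2),\tilde\Gamma/L\}$. Since $\tilde\Gamma\le\tilde\omega$, we have $V_0\le\omega+\epsilon$. In the other direction,
\[
\omega\le\beta+L\tilde K(\tilde\Gamma+L\beta+\epsilon+\delta)\le5L^4\tilde K(V_0+\epsilon+\delta).
\]
The number $\beta/(2L^2)$ is the mean of a nonnegative $L$-Lipschitz function of $Z$. The number $\tilde\Gamma/L$ has an unbiased estimate that is sub-Gaussian with variance proxy at most $(1+2L^4)/L^2\le3L^2$, by the first paragraph of Appendix C. Averaging $O(L^2\delta^{-2}\log(1/\alpha))$ independent copies of each and taking the maximum gives $\hat V\ge0$ with $|\hat V-V_0|\le\delta$, with probability at least $1-\alpha$. The two bounds follow with $K^*\ge10L^4\tilde K$, and the cost follows from Theorem \ref{thm:main}(c). \qed

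\subsection*{C. Proof of Theorem \ref{thm:gen}}

Fix $(G,Q,\mathcal D)$. Its critic $f$ is deterministic and $1$-Lipschitz. So $f(X)$ is sub-Gaussian with variance proxy $B^2$, and by Gaussian concentration $f(G(Z))$ has proxy $L^2$. Given $x$, the error $\hat f(x)-f(x)$ is centered and has proxy $1/100$, by Theorem \ref{thm:main}(c) and Hoeffding's lemma. Hence the variables $\hat f(X_i)-\hat f(G(Z_i))$ are independent, with mean $\Gamma$ and proxy at most $B^2+2L^2$.

It follows that $\mathbb P(|\hat\Gamma(G,Q,\mathcal D)-\Gamma|>e_n)\le\alpha/(|\mathcal G||\mathfrak D|)$. Take a union bound over all triples. On the resulting event, use the lower bound of Theorem \ref{thm:main}(a) for the denoiser that attains the maximum, and the upper bound for the denoiser that attains $\eta^*$. On the same event, $W_1=0$ forces $\hat\Gamma(G,Q)\le e_n$, while $\hat\Gamma(G,Q)\le e_n$ forces $W_1\le K(2e_n+\epsilon+3R\eta^*+\delta)$. This proves the claims about the test. \qed

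\subsection*{D. Proof of Proposition \ref{prop:den}}

Fix $r\le1$. Put $h=\theta^2/r^2$, $N=\lceil\theta^{-4}\rceil$, $u_i=r^{-2}+ih$ and $\sigma_i=u_i^{-1/2}$ for $0\le i\le N$. Then $\sigma_0=r$ and $\sigma_N\le r\theta$. Let $Y_i=X+\mathsf B(\sigma_i^2)$, where $\mathsf B$ is a Brownian motion independent of $X$. The sequence $Y_0,\dots,Y_N$ is a Markov chain. With $\beta_i=1-\sigma_{i+1}^2/\sigma_i^2$, the distribution of $Y_{i+1}$ given $(Y_i,X)$ is
\[
N\big(Y_i+\beta_i(X-Y_i),\ \beta_i(1-\beta_i)\sigma_i^2I\big).
\]
The denoiser starts at $\hat Y_0=w$, runs these steps with $\hat x_{\sigma_i}(\hat Y_i)$ in place of $X$, and returns $w+\Pi_{rR}(\hat Y_N-w)$.

Let $\operatorname{mmse}(u)$ be the least mean squared error for estimating $X$ from $X+u^{-1/2}\xi$. It is nonincreasing and at most $D/u$. By \citet{gsv}, the mutual information $I(X;X+u^{-1/2}\xi)$ has derivative $\operatorname{mmse}(u)/2$ in $u$ when $\E\|X\|^2<\infty$. Therefore
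\[
I(X;Y_{i+1}\mid Y_i)=I(X;Y_{i+1})-I(X;Y_i)\ge\tfrac h2\operatorname{mmse}(u_{i+1}).
\]
Start both chains at $Y_0$. By the chain rule, the relative entropy of the true chain with respect to the approximate one is
\begin{align*}
\mathrm{KL}&=\sum_{i<N}\Big[\tfrac h2\,\E\|X-\hat x_{\sigma_i}(Y_i)\|^2-I(X;Y_{i+1}\mid Y_i)\Big]\\
&\le\frac h2\sum_{i<N}\Big[\frac{\lambda^2}{u_i}+\operatorname{mmse}(u_i)-\operatorname{mmse}(u_{i+1})\Big]\le C\lambda^2\log(1/\theta)+\frac{\theta^2D}2 .
\end{align*}
Given $Y_0$, the projected outputs of both chains lie in a ball of diameter $2rR$. By the inequalities of Pinsker and Jensen, the expected $W_1$ distance between their conditional distributions is at most $2rR\sqrt{\mathrm{KL}/2}$. For the true chain, (\ref{eq:tail}) gives
\[
\E\|Y_0+\Pi_{rR}(Y_N-Y_0)-X\|\le\E\|Y_N-X\|+r\theta\le r\theta(\sqrt D+1).
\]
Adding the two bounds proves the proposition. \qed

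\subsection*{E. Proof of Theorem \ref{thm:lower}}

Let $Y\sim\gamma_D$, and suppose that a distribution $P$ is supported on a union of $N$ linear subspaces of dimension at most $s$. By Gaussian concentration, the largest norm of the projections of $Y$ onto these subspaces has mean at most $\sqrt s+\sqrt{2\log N}$. Also $\E\|Y\|\ge\sqrt{D-1}$. Using the distance to the union as a critic, we get
\begin{equation}\label{eq:far}
W_1(P,\gamma_D)\ge\sqrt{D-1}-\sqrt s-\sqrt{2\log N}.
\end{equation}

(a). Let $P_X$ be uniform on a pool of $N=\lfloor e^{D/32}\rfloor$ independent draws from $\gamma_D$. By (\ref{eq:far}) with $s=1$, every such $P_X$ has $W_1\ge\sqrt D/2$. Averaged over the pool, a sample of size $n$ can be coupled with an i.i.d.\ Gaussian sample so that the two agree unless a pool index is repeated. This has probability at most $n^2/N$, which tends to zero for $n\le e^{D/70}$.

(b). Let $l=D^3$, and split $z\in\R^{kl}$ into blocks $z_1,\dots,z_k\in\R^l$. Define
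\[
s_j(z)=\min\Big\{1,\,2l\min_{i\le l}|z_{ji}|\Big\},\qquad c(z)=\Pi_1\big(s_1(z),\dots,s_k(z)\big).
\]
Given tables $H_1,\dots,H_k$ that map $\{\pm1\}^l$ into the ball of radius $2\sqrt D$ in $\R^D$, put
\[
\Psi(z)=\sum_{j=1}^kc_j(z)\,H_j(\operatorname{sign}z_j).
\]
The weight $c_j$ vanishes wherever $\operatorname{sign}z_j$ jumps, so $\Psi$ is continuous. Since $c$ is $2l$-Lipschitz, $\Psi$ is $4l\sqrt{kD}$-Lipschitz on each orthant, and hence on $\R^{kl}$. Also $\|\Psi\|\le2\sqrt{kD}$. Let $\nu$ be the distribution of $\Pi_{2\sqrt D}Y$, and note that $\E\|Y-\Pi_{2\sqrt D}Y\|\le2e^{-D/2}$. We fill the tables at random in two ways.

\emph{Near case.} All entries are independent draws from $\nu$. Let $\nu_j$ be the empirical distribution of the $2^l$ entries of $H_j$. Partitioning the ball into at most $2^{2D^2}$ cells of diameter at most $2^{-D}$ gives
\[
\E W_1(\nu_j,\nu)\le2^{-D}+4\sqrt D\,\big(2^{2D^2-l}\big)^{1/2}.
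\]
Now fix the tables and condition on the absolute values of the coordinates of $Z$. Then $c$ is fixed, and the vectors $H_j(\operatorname{sign}Z_j)$ are independent with distributions $\nu_j$. If they were Gaussian, the sum would be distributed as $\|c\|Y$. Since $\mathbb P(s_j(Z)<1)\le1/\sqrt{2\pi}<1/2$, we have $\|c(Z)\|=1$ with probability at least $1-2^{-k}$. Hence
\[
W_1(P_{\Psi(Z)},\gamma_D)\le\sum_{j=1}^kW_1(\nu_j,\gamma_D)+2^{-k}\sqrt D .
\]
By Markov's inequality, this is at most $2^{-k/2}/2$ with probability tending to one.

\emph{Far case.} Draw a pool of $2^k$ independent points from $\nu$, and let each entry be an independent uniform choice from the pool. The range of $\Psi$ lies in at most $2^{k^2}$ subspaces of dimension at most $k$. By (\ref{eq:far}), $W_1(P_{\Psi(Z)},\gamma_D)\ge(1-o(1))\sqrt D$ for every outcome.

An evaluation of $\Psi$ is determined by $k$ entries. Reveal the entries as they are requested. For a procedure making $n$ evaluations, the two cases can be coupled to agree until a pool index is repeated, which has probability at most $(nk)^22^{-k}$. This tends to zero for $n\le2^{k/3}$, so no such procedure distinguishes the cases.

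It remains to add an encoder. Adjoin one latent coordinate $z_0$, put $b(z_0)=\min\{1,(z_0-D)_+\}$, and let $z_{[D]}$ be the first $D$ coordinates of $z$. Define
\[
G(z_0,z)=(1-b(z_0))\Psi(z)+b(z_0)\,\Pi_{2\sqrt D}\,z_{[D]},\qquad Q(x)=(D+1,x,0).
\]
For large $D$, both the latent dimension and the Lipschitz constants are at most $D^4$. We have $G(Q(x))=\Pi_{2\sqrt D}\,x$, so the reconstruction error is at most $2e^{-D/2}\le e^{-D/3}$. The generated distribution is within $CDe^{-D^2/2}$ of $P_{\Psi(Z)}$ in $W_1$. Each evaluation of $G$ needs one evaluation of $\Psi$, and $Q$ does not depend on the tables. This proves (b).

(c). Use the same tables. Take $X=(Y,0)\in\R^D\times\R^{kl}$, $G(z)=(\Psi(z),z/L)$ and $Q(x,y)=Ly$. Both maps are $L$-Lipschitz and $Q\circ G$ is the identity. In the near case, with probability tending to one, $W_1\le2^{-k/2}+\sqrt{kl}/L\le D^2/L$. In the far case, projecting onto the first $D$ coordinates gives $W_1\ge\sqrt D/2$. The same coupling completes the proof. \qed

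\begin{thebibliography}{99}

\bibitem[Arjovsky et~al.(2017)]{arjovsky}
Arjovsky, M., S. Chintala, and L. Bottou (2017). Wasserstein generative adversarial networks. In {\em International Conference on Machine Learning}.

\bibitem[Arora et~al.(2017a)]{arora17}
Arora, S., R. Ge, Y. Liang, T. Ma, and Y. Zhang (2017a). Generalization and equilibrium in generative adversarial nets (GANs). In {\em International Conference on Machine Learning}.

\bibitem[Arora et~al.(2017b)]{arz}
Arora, S., A. Risteski, and Y. Zhang (2017b). Theoretical limitations of encoder-decoder GAN architectures. arXiv:1711.02651.

\bibitem[Bai et~al.(2018)]{bmr}
Bai, Y., T. Ma, and A. Risteski (2018). Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.

\bibitem[Barbour(1990)]{barbour}
Barbour, A.~D. (1990). Stein's method for diffusion approximations. {\em Probability Theory and Related Fields 84}, 297--322.

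\bibitem[Benton et~al.(2024)]{benton}
Benton, J., V. De Bortoli, A. Doucet, and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In {\em International Conference on Learning Representations}.

\bibitem[Blanca et~al.(2023)]{bcsv}
Blanca, A., Z. Chen, D. \v{S}tefankovi\v{c}, and E. Vigoda (2023). Complexity of high-dimensional identity testing with coordinate conditional sampling. In {\em Conference on Learning Theory}.

\bibitem[Canonne et~al.(2015)]{crs}
Canonne, C.~L., D. Ron, and R.~A. Servedio (2015). Testing probability distributions using conditional samples. {\em SIAM Journal on Computing 44}, 540--616.

\bibitem[Chen et~al.(2022)]{cllm}
Chen, S., J. Li, Y. Li, and R. Meka (2022). Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206.

\bibitem[Chen et~al.(2021)]{iwgan}
Chen, Y., Q. Gao, and X. Wang (2021). Inferential Wasserstein generative adversarial networks. arXiv:2109.05652.

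\bibitem[Chwialkowski et~al.(2016)]{csg}
Chwialkowski, K., H. Strathmann, and A. Gretton (2016). A kernel test of goodness of fit. In {\em International Conference on Machine Learning}.

\bibitem[Gorham and Mackey(2015)]{gm}
Gorham, J. and L. Mackey (2015). Measuring sample quality with Stein's method. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Grnarova et~al.(2018)]{grnarova}
Grnarova, P., K.~Y. Levy, A. Lucchi, N. Perraudin, I. Goodfellow, T. Hofmann, and A. Krause (2018). A domain agnostic measure for monitoring and evaluating GANs. arXiv:1811.05512.

\bibitem[Guo et~al.(2005)]{gsv}
Guo, D., S. Shamai, and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Transactions on Information Theory 51}, 1261--1282.

\bibitem[Indyk and Thaper(2003)]{it}
Indyk, P. and N. Thaper (2003). Fast image retrieval via embeddings. In {\em Workshop on Statistical and Computational Theories of Vision}.

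\bibitem[Jitkrittum et~al.(2020)]{jks}
Jitkrittum, W., H. Kanagawa, and B. Sch\"olkopf (2020). Testing goodness of fit of conditional density models with kernels. In {\em Uncertainty in Artificial Intelligence}.

\bibitem[Kanagawa et~al.(2019)]{kanagawa}
Kanagawa, H., W. Jitkrittum, L. Mackey, K. Fukumizu, and A. Gretton (2019). A kernel Stein test for comparing latent variable models. arXiv:1907.00586.

\bibitem[Liu et~al.(2016)]{llj}
Liu, Q., J.~D. Lee, and M.~I. Jordan (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\em International Conference on Machine Learning}.

\bibitem[Qiu et~al.(2024)]{lwgan}
Qiu, Y., Q. Gao, and X. Wang (2024). Adaptive learning of the latent space of Wasserstein generative adversarial networks. arXiv:2409.18374.

\bibitem[Reeves and Pfister(2025)]{rp}
Reeves, G. and H.~D. Pfister (2025). Information-theoretic proofs for diffusion sampling. arXiv preprint.

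\bibitem[Srivastava et~al.(2017)]{veegan}
Srivastava, A., L. Valkov, C. Russell, M.~U. Gutmann, and C. Sutton (2017). VEEGAN: Reducing mode collapse in GANs using implicit variational learning. arXiv:1705.07761.

\bibitem[Stein(1986)]{stein}
Stein, C. (1986). {\em Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Tolstikhin et~al.(2018)]{wae}
Tolstikhin, I., O. Bousquet, S. Gelly, and B. Sch\"olkopf (2018). Wasserstein auto-encoders. In {\em International Conference on Learning Representations}.

\bibitem[Xu and Reinert(2022)]{xr}
Xu, W. and G. Reinert (2022). A kernelised Stein statistic for assessing implicit generative models. arXiv:2206.00149.

\end{thebibliography}

\end{document}
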